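\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LFD}{\mathsf{LFD}}
\newcommand{\LI}{\mathsf{LFD}+\mathsf I}
\newcommand{\LC}{\mathsf{LFD}+\mathsf{Con}}
\newcommand{\LE}{\mathsf{LFD}^{=}}
\newcommand{\LEC}{\mathsf{LFD}^{=}+\mathsf{Con}}
\newcommand{\Dmod}{\mathbb D}
\newcommand{\Emod}{\mathsf E}
\newcommand{\All}{\mathsf A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\B}{\mathfrak B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\dcl}{dcl}
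\DeclareMathOperator{\rk}{rk}

\title{\textbf{Persistent Translations into Modal Dependence Logics\\ and Structurally Bounded Expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding identity, conditional dependence or independence to the dependence logic $\LFD$ makes its satisfiability problem equivalent to that of first-order logic. We ask which first-order \emph{models} these extensions can represent. We consider translations of finite sets of formulas whose model transformation is first-order definable and \emph{persistent}: extending a team without changing the truth of any target formula does not change the truth of a source formula. With independence, the known translation is persistent and covers all finite graphs. With identity, conditional dependence, or both, we prove that a class of finite graphs, carrying arbitrary unary predicates, has such translations for all finite sets of formulas exactly when it has structurally bounded expansion. For classes closed under subgraphs, the boundary is bounded expansion, even under a much weaker form of persistence which all existential interpretations satisfy. The proof also characterizes structurally bounded expansion by equality-based labellings for formulas of all arities.
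\end{abstract}

\section{Languages, persistent translations, and the results}

All vocabularies and sets of variables are finite. Graphs are simple, undirected and nonempty, and a \emph{class of graphs} always consists of finite graphs. A \emph{coloured graph} is a graph, possibly infinite, with additional unary predicates. In modal terms, graphs are frames and colourings are valuations.

\smallskip
{\bf The dependence languages.} A dependence model $\cN=(\mathfrak N,A)$ has a relational structure $\mathfrak N$ with universe $U$ and a nonempty team $A\subseteq U^V$ of assignments. We write $s=_Xs'$ when $s,s'$ agree on $X\subseteq V$. Besides relational atoms and Boolean connectives, we use these constructs:
\begin{align*}
\cN,s\models\Dmod_X\psi&\iff \forall s'\in A\,(s'=_Xs\Rightarrow\cN,s'\models\psi),\\
\cN,s\models D^\alpha_Xy&\iff \forall s'\in A\,(s'=_Xs\text{ and }\cN,s'\models\alpha\Rightarrow s'(y)=s(y)),\\
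\cN,s\models I_Xy&\iff \forall s'\in A\ \exists s''\in A\,(s''=_Xs\text{ and }s''(y)=s'(y)),\\
\cN,s\models x=y&\iff s(x)=s(y).
\end{align*}
Abbreviate $D_Xy:=D^\top_Xy$, $\Emod_X:=\neg\Dmod_X\neg$ and $\All:=\Dmod_\varnothing$. The logic $\LFD$ of \cite{BV21} has $\Dmod_X$ and $D_Xy$. Its extensions $\LE$, $\LC$ and $\LI$ add, respectively, $x=y$, $D^\alpha_Xy$ and $I_Xy$. We call $\LE$, $\LC$ and their combination $\LEC$ the \emph{functional languages}.

We also regard $\cN$ as a first-order structure with a predicate for $A$. The clauses above then turn each dependence formula into a first-order formula, its standard translation.

\smallskip
{\bf Translations over a class.} Gr\"adel and P\"utzst\"uck \cite{GP21} proved $\LE$ undecidable. Van Benthem, Shi and Ouyang \cite{BSO26} connect all three extensions with first-order logic by SAT reductions. They also give faithful translations from first-order logic into $\LI$ and from $\LE$ into $\LC$. They leave open whether their other reductions can be made faithful, and they suggest looking for finer distinctions among such connections. We use their format, with the class of source models as a parameter.

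A \emph{fragment} $\Phi$ is a finite set of first-order formulas about coloured graphs, with identity, whose free variables are among $v_1,\dots,v_k$, where $k\ge1$.

\begin{definition}\label{def:trans}
A \emph{translation of $\Phi$ over a class $\cC$} into a dependence language $L$ consists of an $L$-formula $\Gamma$, a map $\bt$ from $\Phi$ to $L$-formulas, and a transformation $\bF$. A \emph{$\Gamma$-model} is a dependence model in which $\Gamma$ holds at some assignment. The transformation gives a coloured graph $\bF(\cN)$ for each $\Gamma$-model $\cN$. For each $s$ satisfying $\Gamma$ it also gives an assignment $\bar s$ of vertices to $v_1,\dots,v_k$. We require:
\begin{enumerate}[label=(T\arabic*)]
\item $\bF(\cN),\bar s\models\varphi$ iff $\cN,s\models\bt(\varphi)$, for all such $\cN,s$ and all $\varphi\in\Phi$.
\item Every colouring of a graph in $\cC$, with any assignment, is isomorphic to some $(\bF(\cN),\bar s)$.
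\item $\bF$ is a first-order interpretation. That is, fixed first-order formulas define in $\cN$ a set of tuples, called \emph{codes}, an equivalence relation whose classes are the vertices, and the edges and colours.
\end{enumerate}
\end{definition}

The graph $\bF(\cN)$ may lie outside $\cC$, but (T1) must hold for it as well. The target variables, the target vocabulary and the length of the codes may all depend on $\Phi$.

\smallskip
{\bf Persistence.} Condition (T1) concerns only the tuples of vertices that some assignment represents. For the remaining tuples, it is natural to ask that their properties do not change without the target language noticing.

An \emph{$L$-embedding} $h:\cN\to\cN'$ is an injection of universes such that, for each $s\in A$, the assignment $h\circ s$ belongs to $A'$ and satisfies the same $L$-formulas as $s$. It is \emph{strong} if it is also an embedding of first-order structures, team predicate included.

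\begin{definition}
A translation is \emph{persistent} if every $L$-embedding $h$ between $\Gamma$-models sends codes to codes, and each $\varphi\in\Phi$ has the same truth value at the vertices coded by $\bar a_1,\dots,\bar a_k$ as at those coded by $h\bar a_1,\dots,h\bar a_k$.

It is \emph{weakly persistent} if every strong $L$-embedding between $\Gamma$-models sends codes to codes and thereby induces an injective graph homomorphism $\bF(\cN)\to\bF(\cN')$.
\end{definition}

Weak persistence holds for every \emph{existential} interpretation, by which we mean that codes, equality of vertices, inequality of vertices and edges have existential definitions. These definitions may use ``$\bar w$ is an assignment in the team satisfying $\psi$'' as an atom, for any $L$-formula $\psi$. For example, one may join two distinct values when they occur together in an assignment. This is weakly persistent, but it need not be persistent, since new assignments can add edges.

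\begin{proposition}\label{prop:ind}
Every fragment has a persistent translation into $\LI$ over the class of all finite graphs.
\end{proposition}

\begin{proof}
Take the translation of \cite[Section~2]{BSO26}, and add the translated graph axioms to its condition $\Gamma$. In a $\Gamma$-model the team is the product of the ranges of the variables, and each range is mapped onto the vertex set. For distinct variables $x,y$, an atom $e_{xy}$ holds at $s$ exactly when $s(x)$ and $s(y)$ stand for the same vertex. Conditions (T1) and (T2) are proved there. Taking the values of one auxiliary variable $c$ as codes gives (T3).

Given codes $a_1,\dots,a_k$, choose $s$ such that $a_i$ codes $\bar s(v_i)$. The assignment $s[c\mapsto a_i]$ is in the team and satisfies $e_{v_ic}$, and so does its image under an embedding $h$. Hence $h(a_i)$ codes $\overline{h\circ s}(v_i)$. Now apply (T1) at $s$ and at $h\circ s$.
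\end{proof}

Our question is what remains without independence: \emph{over which classes does first-order logic translate persistently into the functional languages?}

\smallskip
{\bf Sparse graphs.} The answer uses notions from structural graph theory \cite{NO12,GKN20}. A \emph{depth-$r$ minor} of a graph is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $r$. A class has \emph{bounded expansion} if, for each $r$, the depth-$r$ minors of its members have bounded average degree.

A class $\cC$ has \emph{structurally bounded expansion} if there are a class of coloured graphs of bounded expansion and formulas $\nu(x),\eta(x,y)$ such that each member of $\cC$ is isomorphic to the graph which $\nu$ (vertices) and $\eta$ (edges) define in some member of that class. Examples are planar graphs and graphs of bounded degree, as well as their complements and squares.

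A \emph{labelling of size $c$} on a finite set gives each element $a$ a tag $\kappa(a)\in\{1,\dots,c\}$ and labels $\lambda_1(a),\dots,\lambda_c(a)\in\mathbb N$. The \emph{pattern} of a tuple $(a_1,\dots,a_m)$ records its tags and which equations $\lambda_p(a_i)=\lambda_q(a_j)$ hold. A class of finite structures \emph{has equality schemes} if the following holds for every first-order formula $\varphi(v_1,\dots,v_m)$ with additional colours. There is a $c$ such that each colouring of each member has a labelling of size $c$ in which the truth of $\varphi$ at a tuple depends only on its pattern.

\smallskip
{\bf Main results.}

\begin{theorem}\label{thm:main}
Let $L$ be a functional language and $\cC$ a class of finite graphs. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every fragment has a persistent translation over $\cC$ into $L$.
\item $\cC$ has equality schemes.
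\item $\cC$ has structurally bounded expansion.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:weak}
Let $L$ be a functional language and $\cC$ a class of finite graphs closed under subgraphs. Every fragment has a weakly persistent translation over $\cC$ into $L$ if and only if $\cC$ has bounded expansion.

If the expansion is unbounded, then for some $g$ the single sentence ``there is no cycle of length at most $g$'' has no such translation. For the class of all finite graphs, $g=4$ suffices.
\end{theorem}

Thus the SAT reductions from first-order logic into $\LE$ and $\LC$ cannot be replaced by translations whose model transformation is surjective, first-order definable and weakly persistent. We make no claim about unrestricted transformations.

\smallskip
{\bf Earlier work.} Equality-based labellings for formulas with two free variables are studied by Esperet, Harms and Kupavskii \cite{EHK22}. They show that structurally bounded expansion suffices, and they prove the converse for classes closed under subgraphs, even for randomized sketches. They ask whether the converse holds for hereditary classes. Our implication (b)$\Rightarrow$(c) gives a converse with no closure assumption, but from a stronger hypothesis, since we use equality schemes for formulas of all arities. Its proof adapts their counting method and relies on a recent theorem of Dreier, Gajarsk\'y and Pilipczuk \cite{DGP26}.

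Our translations are built on quantifier elimination for bounded expansion, due to Dvo\v r\'ak, Kr\'al' and Thomas \cite{DKT13}, in a form close to that of Kazana and Segoufin \cite{KS18}. We need a version whose correctness a dependence formula can enforce in all its models, sparse or not, so we give a full proof. Our negative results use free amalgamation, a technique familiar from guarded logics (see e.g.\ \cite{BBC18}).

Sections 2, 3 and 4 prove (c)$\Rightarrow$(a), (a)$\Rightarrow$(b) and (b)$\Rightarrow$(c). Section 5 proves Theorem~\ref{thm:weak}, and Section 6 discusses the results.

\section{Translating sparse graphs into $\LE$ and $\LC$}

\subsection{The main result}

\begin{theorem}\label{thm:upper}
Over a class of structurally bounded expansion, every fragment has a translation into each functional language that is both persistent and weakly persistent. Finite dependence models suffice for \textup{(T2)}.
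\end{theorem}

We represent graphs by unary functions, which dependence atoms can describe. We then eliminate quantifiers, using only assumptions that can be checked at one element at a time.

\subsection{Pointer structures}

A \emph{pointer structure} $\B$ has unary predicates and unary functions, including a distinguished function $o$ which is constant. Its \emph{Gaifman graph} joins $b$ to $f(b)$ whenever these differ. A class of finite pointer structures is \emph{sparse} if its Gaifman graphs have bounded expansion. The \emph{depth} of a term is its number of function symbols.

We use two standard facts \cite[Chapters 4 and 5]{NO12}. First, for a class of bounded expansion there is an $e$ such that each member can be ordered with at most $e$ earlier neighbours per vertex. Second, bounded expansion is preserved by adding one vertex adjacent to all others, by taking depth-$D$ minors for fixed $D$, and by forming $G\bullet K_c$ for fixed $c$. The last operation replaces each vertex by a clique of $c$ copies and each edge by a complete bipartite graph.

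For $D\ge1$, let $H_D(\B)$ be the graph joining any two distinct elements $t(a),t'(a)$, where $a\in B$ and $t,t'$ are terms of depth at most $D$. It contains the Gaifman graph. The next lemma is a form of the usual augmentation lemma.

\begin{lemma}\label{lem:aug}
If $\cD$ is sparse, then $\{H_D(\B):\B\in\cD\}$ has bounded expansion.
\end{lemma}

\begin{proof}
Let $G$ be the Gaifman graph of $\B$, and let $c$ be the number of one-variable terms of depth at most $D$. Let $S_b$ be the set of $a$ with $t(a)=b$ for some such term. The successive values in the evaluation of $t(a)$ connect $a$ to $b$ inside $S_b$ in at most $D$ steps. Each $a$ lies in at most $c$ of the sets $S_b$. So in $G\bullet K_c$ we can give each $S_b$ its own copies of its elements, obtaining disjoint connected sets of radius at most $D$. If $b,b'$ are adjacent in $H_D(\B)$, then $S_b$ and $S_{b'}$ share an element, and its two copies are adjacent. Hence $H_D(\B)$ is a depth-$D$ minor of $G\bullet K_c$.
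\end{proof}

\subsection{Eliminating quantifiers under one-variable rules}

Given functions $t'_1,\dots,t'_q$ on a set $B$, say that $y$ \emph{avoids} $\bar z\in(B\cup\{*\})^q$ if $t'_j(y)\ne z_j$ for all $j$. Here $*\notin B$. Put $r_0=1$ and $r_q=1+q\,r_{q-1}$.

\begin{lemma}[Few witnesses]\label{lem:few}
Each nonempty $Y\subseteq B$ has a nonempty subset $W$ of size at most $r_q$ such that every $\bar z$ avoided by a member of $Y$ is avoided by a member of $W$.
\end{lemma}

\begin{proof}
Use induction on $q$. Pick $y_0\in Y$. For each $j$ such that $Y_j=\{y\in Y:t'_j(y)\ne t'_j(y_0)\}$ is nonempty, obtain $W_j\subseteq Y_j$ for the other $q-1$ functions. Let $W$ consist of $y_0$ and these sets. If $y\in Y$ avoids $\bar z$ and $y_0$ does not, then $z_j=t'_j(y_0)$ for some $j$, so $y\in Y_j$. Some member of $W_j$ avoids the other coordinates of $\bar z$, and it avoids $z_j$ because it lies in $Y_j$.
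\end{proof}

A \emph{rule} is a quantifier-free formula $\theta(y)$ in one variable. A structure \emph{obeys} it if it satisfies $\forall y\,\theta$.

\begin{lemma}[Elimination lemma]\label{lem:qe}
Let $\cD$ be a sparse class and $\Psi$ a finite set of first-order formulas in its vocabulary, with free variables among $v_1,\dots,v_k$. Then there are additional unary function symbols, a rule $\theta$, and quantifier-free formulas $\psi^\flat(v_1,\dots,v_k)$ for $\psi\in\Psi$, such that:
\begin{enumerate}[label=(\roman*)]
\item the members of $\cD$ have expansions which obey $\theta$ and form a sparse class;
\item $\psi$ and $\psi^\flat$ are equivalent in every pointer structure obeying $\theta$, finite or infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
Rename bound variables so that $v_1$ is never quantified. We remove quantifiers from the inside out, at each step expanding the class further and conjoining new rules to the old ones. By disjunctive normal form, it suffices to treat
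\begin{equation}\label{eq:ex}
\exists y\Bigl(\beta(y)\land\bigwedge_{l=1}^p t_l(y)=u_l\land\bigwedge_{j=1}^q t'_j(y)\ne u'_j\Bigr).
\end{equation}
Here $\beta$ is quantifier-free in $y$ alone, and the terms $u_l,u'_j$ do not contain $y$. Adding the conjunct $o(y)=o(v_1)$ makes $p\ge1$. Let $D\ge1$ bound the depths of the $t_l$.

\emph{Reducing to one equation.} By Lemma~\ref{lem:aug}, there is an $e$ such that each $H_D(\B)$ with $\B\in\cD$ has an order with at most $e$ earlier neighbours per vertex. Add functions $h_1,\dots,h_e$ listing these neighbours, with unused places returning their argument. Let $h_0$ be the identity term. For $1\le i\le p$ and $\pi:\{1,\dots,p\}\to\{0,\dots,e\}$, put
\[
\beta_{i,\pi}(y):=\bigwedge_{l=1}^p t_l(y)=h_{\pi(l)}(t_i(y)).
\]
Our first rule is $\bigvee_{i,\pi}\beta_{i,\pi}(y)$. The expansions obey it, because we can let $t_i(y)$ be the latest of $t_1(y),\dots,t_p(y)$.

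In any structure obeying this rule, \eqref{eq:ex} is equivalent to the disjunction over $i,\pi$ of
\begin{equation}\label{eq:one}
\bigwedge_{l=1}^p u_l=h_{\pi(l)}(u_i)\ \land\ \exists y\Bigl(\beta(y)\land\beta_{i,\pi}(y)\land t_i(y)=u_i\land\bigwedge_{j=1}^q t'_j(y)\ne u'_j\Bigr).
\end{equation}
Indeed, a witness for \eqref{eq:ex} satisfies some $\beta_{i,\pi}$, and then verifies that disjunct. Conversely, if \eqref{eq:one} holds with witness $y$, then $t_l(y)=h_{\pi(l)}(u_i)=u_l$ for all $l$.

\emph{Naming the witnesses.} Fix $i,\pi$ and write $\gamma:=\beta\land\beta_{i,\pi}$ and $r:=r_q$. Add functions $g_1,\dots,g_r$ for this pair $i,\pi$ as follows. If $Y_b=\{y:\gamma(y),\ t_i(y)=b\}$ is nonempty, let $g_1(b),\dots,g_r(b)$ list the subset given by Lemma~\ref{lem:few}, with repetitions allowed. Otherwise put $g_n(b)=b$. Writing $y_n$ for the term $g_n(t_i(y))$, the expansions obey
\begin{equation}\label{eq:rule}
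\gamma(y)\to\Bigl(\bigwedge_{n=1}^r\bigl(\gamma(y_n)\land t_i(y_n)=t_i(y)\bigr)\land\text{``each $\bar z$ avoided by $y$ is avoided by some $y_n$''}\Bigr).
\end{equation}
The quoted condition is quantifier-free. An entry $z_j$ which differs from all of $t'_j(y),t'_j(y_1),\dots,t'_j(y_r)$ behaves like $*$, so only finitely many tuples $\bar z$, made of these terms and $*$, need testing. Thus \eqref{eq:rule} is a rule.

In any structure obeying \eqref{eq:rule}, if the quantifier in \eqref{eq:one} has a witness $y$, then some $y_n=g_n(u_i)$ is a witness too. So the quantifier can be replaced by a disjunction over the terms $g_1(u_i),\dots,g_r(u_i)$.

Finally, each new function sends an element to itself or to a neighbour in $H_D(\B)$, computed before this step. The expanded class is therefore sparse.
\end{proof}

\subsection{Syntactic translation}

Let $\cC$ be defined by $\nu,\eta$ from a class of coloured graphs of bounded expansion, and let $\Phi$ be a fragment. We may assume that $\eta$ is symmetric and irreflexive in every structure, and that the colours of $\Phi$ are new.

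Turn each graph of the bounded expansion class into pointer structures. Add a bounded number of functions listing earlier neighbours, choose any vertex as the value of $o$, and interpret the colours of $\Phi$ in all possible ways. The resulting class $\cD$ is sparse. The original edges are definable from the functions, so we may write $\nu,\eta$ in the pointer vocabulary.

For any pointer structure $\B$ in which $\nu$ is satisfiable, let $\mathbf I(\B)$ be the coloured graph defined by $\nu,\eta$. For $\varphi\in\Phi$, let $\varphi^{\mathbf I}$ result from replacing the edge predicate by $\eta$ and restricting quantifiers to $\nu$. Apply Lemma~\ref{lem:qe} to $\nu$, $\eta$ and all $\varphi^{\mathbf I}$. Let $D\ge2$ bound the depth of all terms in $\theta$ and in the resulting quantifier-free formulas.

The target vocabulary consists of the unary predicates. The target variables are $z,z'$ and the set $X$ of all $x^i_t$, where $1\le i\le k$ and $t$ is a one-variable term of depth at most $D$. Write $x^i$ when $t$ is the identity. For a quantifier-free $\psi(v_1,\dots,v_k)$, obtain the $\LE$-formula $[\psi]$ by replacing each maximal term $t(v_i)$ by $x^i_t$. Let $\Theta$ be the conjunction of $[\theta(v_1)]$ and all formulas
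\begin{gather}
D_{\{x^1\}}x^1_f,\qquad D_\varnothing x^1_o,\label{eq:fun}\\
\Emod_X\Bigl(z=x^i_t\land z'=x^i_{ft}\land\Emod_{\{z,z'\}}(x^1=z\land x^1_f=z')\Bigr),\label{eq:copy}
\end{gather}
where $f$ is a function symbol, $1\le i\le k$, and $t$ has depth less than $D$. Formula \eqref{eq:copy} copies values between variables in the manner of \cite{GP21,BSO26}. Define
\[
\Gamma:=\All\Theta\land\bigwedge_{i=1}^k[\nu^\flat(v_i)],\qquad \bt(\varphi):=[(\varphi^{\mathbf I})^\flat].
\]

\subsection{Two model constructions}

\begin{lemma}[From pointers to teams]\label{lem:forward}
Let $\B$ obey $\theta$. Keep its universe and predicates, and take the team of all $s$ with $s(x^i_t)=t(s(x^i))$ for all $i,t$. This dependence model satisfies $\All\Theta$.
\end{lemma}

\begin{proof}
The formulas $[\theta(v_1)]$ and \eqref{eq:fun} hold by construction. The values of $x^1,\dots,x^k,z,z'$ can be chosen freely. For \eqref{eq:copy}, first give $z,z'$ the values $b=s(x^i_t)$ and $f(b)$, and then give $x^1$ the value $b$.
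\end{proof}

\begin{lemma}[From teams to pointers]\label{lem:backward}
Let $\cN$ satisfy $\All\Theta$. Put $B=\{s(x^1):s\in A\}$ and $f(s(x^1)):=s(x^1_f)$, and restrict the predicates to $B$. This gives a pointer structure $\B_\cN$ obeying $\theta$, and $s(x^i_t)=t(s(x^i))$ for all $s\in A$ and all $i,t$.
\end{lemma}

\begin{proof}
By \eqref{eq:fun}, each $f$ is well defined on $B$ and $o$ is constant. By \eqref{eq:copy}, for $t$ of depth less than $D$ we have $s(x^i_t)\in B$ and $s(x^i_{ft})=f(s(x^i_t))$. Since $D\ge2$, the first statement applies to $x^1_f$, so $B$ is closed under the functions. The second gives the claimed equation by induction on $t$. Hence $[\theta(v_1)]$ says at $s$ that $\theta$ holds of $s(x^1)$.
\end{proof}

\subsection{The translations}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Identity.} Put $\bF(\cN):=\mathbf I(\B_\cN)$ and $\bar s(v_i):=s(x^i)$. If $s$ satisfies $\Gamma$, these values are vertices. Condition (T3) is clear, and (T1) follows from Lemmas \ref{lem:backward} and \ref{lem:qe}(ii). The model built from $\B$ in Lemma~\ref{lem:forward} gives back $\B$ and represents all $k$-tuples. With Lemma~\ref{lem:qe}(i), this proves (T2) using finite models.

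Let $h:\cN\to\cN'$ be an injection between $\Gamma$-models which sends the team into the team and preserves the truth values of all atoms $P(x^1)$. Then $h$ restricts to an embedding $\B_\cN\to\B_{\cN'}$, so it preserves the truth values of quantifier-free formulas. Both structures obey $\theta$, so $h$ also preserves those of $\nu$, $\eta$ and each $\varphi^{\mathbf I}$. This proves both forms of persistence, for $\LE$ and for $\LEC$.

\emph{Conditional dependence.} We use the following result of \cite[Section~4]{BSO26}. For each $\LE$-formula $\chi$ there are an $\LC$-formula $\Gamma_C$, a map $\tau$, and a first-order definable transformation $\bF_C$ from $\Gamma_C$-models to dependence models, with these properties.
\begin{itemize}
\item The objects of $\bF_C(\cN)$ are the assignments satisfying a fixed atom $d$.
\item Its team consists of the assignments $\hat s$ for $s$ satisfying $\Gamma_C$, where $\hat s(x)$ is the unique object agreeing with $s$ on $x$.
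\item For such $s$ and each subformula $\psi$ of $\chi$, we have $\bF_C(\cN),\hat s\models\psi$ iff $\cN,s\models\tau(\psi)$.
\item Every pointed dependence model arises up to isomorphism, and finite ones arise from finite $\cN$.
\end{itemize}
Let $\chi$ be the conjunction of $\Gamma$, all $\bt(\varphi)$ and all $P(x^1)$. Then $(\Gamma_C\land\tau(\Gamma),\ \tau\circ\bt,\ \bF\circ\bF_C)$ satisfies (T1)--(T3). An $\LC$-embedding $h$ induces the injection $q\mapsto h\circ q$ on objects. By uniqueness, this injection sends $\hat s$ to $\widehat{h\circ s}$. It preserves the truth values of the atoms $P(x^1)$, since $h$ preserves those of $\tau(P(x^1))$. So the persistence argument just given applies to it.
\end{proof}

\section{From persistent translations to equality schemes}

\subsection{The main result}

Fix a persistent translation into a functional language. For $\varphi\in\Phi$, let $\varphi^\bF(\bar w_1,\dots,\bar w_k)$ be the first-order formula saying that $\varphi$ holds of the vertices with these codes. A \emph{definable partial function} is given by a first-order formula $\gamma(\bar w,z)$ which, in every structure, has at most one solution $z$ for each $\bar w$. An equation between values of such functions asserts that both are defined and equal.

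\begin{theorem}[Normal form]\label{thm:nf}
On codes in $\Gamma$-models, $\varphi^\bF$ is equivalent to a Boolean combination of first-order formulas $\xi(\bar w_i)$, each about one code, and equations $f(\bar w_i)=g(\bar w_j)$ with $f,g$ definable partial functions.
\end{theorem}

The idea is to move the $k$ codes into $k$ separate copies of the model, identifying only values that two of the codes each determine alone. Persistence says that this does not affect $\varphi$.

\subsection{Gluing copies of a dependence model}

For a set or tuple $C$ in $\cN$, let $\dcl(C)$ be the set of elements that are the unique solution of some first-order formula with parameters from $C$. A set $C$ is \emph{closed} if $\dcl(C)=C$. Each $\dcl(C)$ is closed, and so is an intersection of closed sets.

Let $K$ be a nonempty set. Suppose that each $a\in U$ comes with an equivalence relation $\approx_a$ on $K$, and that all the sets
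\[
C_{jl}:=\{a\in U:j\approx_a l\}\qquad(j,l\in K)
\]
are closed. Put $\iota_j(a):=(a,[j]_{\approx_a})$. The universe, the relations and the team of the model $\cN^K$ are the unions of the images of those of $\cN$ under the maps $\iota_j$. Thus $\cN^K$ consists of copies of $\cN$, where copies $j$ and $l$ share exactly $C_{jl}$. For nonempty $J\subseteq K$, restricting the equivalence relations gives a model $\cN^J$ and a natural injection $\cN^J\to\cN^K$.

\begin{lemma}[Gluing lemma]\label{lem:glue}
For every $\LEC$-formula $\psi$, every $s\in A$ and every $j\in K$,
\[
\cN^K,\iota_j\circ s\models\psi\iff\cN,s\models\psi.
\]
For each functional language, the maps $\iota_j$ are strong embeddings and the maps $\cN^J\to\cN^K$ are embeddings.
\end{lemma}

\begin{proof}
If $\iota_j(\bar a)=\iota_l(\bar b)$, then $\bar a=\bar b$. So $\iota_j$ is an embedding of first-order structures. We prove the equivalence by induction on $\psi$, and the other claims then follow.

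(i) Relational and identity atoms are covered by what was just said. Boolean steps are immediate.

(ii) If $s'=_Xs$, then $\iota_j\circ s'=_X\iota_j\circ s$. If $\iota_l\circ s'=_X\iota_j\circ s$, then $s'=_Xs$. With the induction hypothesis, this settles $\Dmod_X\psi$.

(iii) A counterexample $s'$ to $D^\alpha_Xy$ at $s$ gives the counterexample $\iota_j\circ s'$ at $\iota_j\circ s$. Conversely, suppose that $D^\alpha_Xy$ holds at $s$. Let $\iota_l\circ s'$ satisfy $\alpha$ and agree with $\iota_j\circ s$ on $X$. Then $s'=_Xs$, the values of $s$ on $X$ lie in $C_{jl}$, and $s'$ satisfies $\alpha$ by induction. So $s'(y)=s(y)$. This value is definable from the values of $s$ on $X$: it is the only value that $y$ takes at assignments which have those values and satisfy $\alpha$. It therefore lies in $C_{jl}$, and $\iota_l(s'(y))=\iota_j(s(y))$.
\end{proof}

In particular, gluing copies of a $\Gamma$-model gives a $\Gamma$-model.

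\subsection{Separating the arguments of a formula}

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
Let $\Delta$ be the set of all formulas of the two permitted kinds. The $\Gamma$-models form an elementary class. By compactness, it suffices to show that two $k$-tuples of codes $(\bar a_i)$ and $(\bar a'_i)$ in $\Gamma$-models agree on $\varphi^\bF$ whenever they agree on $\Delta$.

Since $\Delta$ contains all sentences, the two models are elementarily equivalent. We may therefore replace them by a common elementary extension $\cN$ which is strongly $\omega$-homogeneous. For each $i$ there is then an automorphism $\pi_i$ of $\cN$ with $\pi_i\bar a_i=\bar a'_i$. It maps $C_i:=\dcl(\bar a_i)$ onto $C'_i:=\dcl(\bar a'_i)$, sending $f(\bar a_i)$ to $f(\bar a'_i)$. Agreement on the equations in $\Delta$ gives
\begin{equation}\label{eq:agree}
a=b\iff\pi_i(a)=\pi_j(b)\qquad(a\in C_i,\ b\in C_j).
\end{equation}

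Put $C_0:=U$, $K:=\{0,\dots,k\}$ and $J:=\{1,\dots,k\}$. Let $j\approx_al$ mean that $j=l$ or $a\in C_j\cap C_l$. These are equivalence relations, and the Gluing Lemma applies. We obtain embeddings
\[
\cN\xrightarrow{\ \iota_0\ }\cN^K\longleftarrow\cN^J .
\]
Each $\iota_i\bar a_i$ is a code in $\cN^J$, because $\iota_i:\cN\to\cN^J$ is an embedding. In $\cN^K$ we have $\iota_i\bar a_i=\iota_0\bar a_i$. Applying persistence to both arrows yields
\begin{equation}\label{eq:free}
\cN\models\varphi^\bF(\bar a_1,\dots,\bar a_k)\iff\cN^J\models\varphi^\bF(\iota_1\bar a_1,\dots,\iota_k\bar a_k).
\end{equation}

Repeat the construction with the sets $C'_i$, obtaining a second gluing over $J$ with maps $\iota'_i$. For $i\ne j$, the equation $\iota_i(a)=\iota_j(b)$ means that $a\in C_i$, $b\in C_j$ and $a=b$. By \eqref{eq:agree}, it is equivalent to $\iota'_i(\pi_ia)=\iota'_j(\pi_jb)$. So $\iota_i(a)\mapsto\iota'_i(\pi_ia)$ is a well-defined bijection between the two gluings. It is an isomorphism, since their relations and teams are the unions of those of the copies. It sends $\iota_i\bar a_i$ to $\iota'_i\bar a'_i$. Now \eqref{eq:free} and its primed version show that the two tuples agree on $\varphi^\bF$.
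\end{proof}

\begin{proof}[Proof of \textup{(a)$\Rightarrow$(b)} in Theorem~\ref{thm:main}]
Given $\varphi$, apply Theorem~\ref{thm:nf} to a persistent translation of $\{\varphi\}$. By (T2), each colouring of a graph in $\cC$ is isomorphic to some $\bF(\cN)$. Choose one code per vertex. The tag of the vertex records which of the finitely many formulas $\xi$ hold of its code, and which of the finitely many functions are defined there. Its labels are the values of these functions, renamed injectively by numbers, with arbitrary labels for undefined values. The pattern of a tuple then determines the truth of $\varphi$.
\end{proof}

\section{From equality schemes to sparse graphs}

\subsection{The main result}

\begin{theorem}\label{thm:sbe}
A class of finite graphs which has equality schemes has structurally bounded expansion.
\end{theorem}

The external input is the following. The \emph{$n$-fold copy} of a graph consists of $n$ disjoint copies, with a relation linking the copies of each vertex. A \emph{transduction} forms the $n$-fold copy for a fixed $n$, colours it arbitrarily, defines new edges by a fixed formula $\eta(x,y)$, and passes to an induced subgraph. A \emph{ladder} of length $\ell$ for $\eta$ consists of elements $a_i,b_j$, for $i,j\le\ell$, such that $\eta(a_i,b_j)$ holds iff $i\le j$. The \emph{trace} of $y$ on a set $X$ is $\{x\in X:\eta(x,y)\}$.

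\begin{theorem}[{\cite[Theorem 1 and Corollary 2]{DGP26}}]\label{thm:dgp}
A class $\cC$ has structurally bounded expansion if every class obtained from it by a transduction has these two properties: ladders for the edge relation have bounded length, and the number of traces of the edge relation on a nonempty vertex set $X$ is $O(|X|)$.
\end{theorem}

Equality schemes pass from $\cC$ to its $n$-fold copies. Indeed, the truth of a formula at $((a_1,i_1),\dots,(a_m,i_m))$ in a coloured copy is expressed by a formula $\varphi_{i_1\dots i_m}(a_1,\dots,a_m)$ about a colouring of the original graph. Give $(a,i)$ the index $i$ together with the tags and labels of $a$ for all these finitely many formulas.

For the rest of this section, fix a class of finite structures with equality schemes and a formula $\eta(x,y)$ with colours. It suffices to bound ladders and traces for $\eta$.

\subsection{Bounding ladders}

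\begin{lemma}\label{lem:ladder}
Ladders for $\eta$ have bounded length.
\end{lemma}

\begin{proof}
This is a standard Ramsey argument. In a long enough ladder there are four indices, which we call $1<2<3<4$, such that the pattern of $(a_i,b_i,a_j,b_j)$ is the same for all $i<j$ among them. If $\lambda_p(a_2)=\lambda_q(b_3)$, then
\[
\lambda_p(a_3)=\lambda_q(b_4)=\lambda_p(a_1)=\lambda_q(b_2).
\]
If $\lambda_p(a_3)=\lambda_q(b_2)$, then likewise $\lambda_p(a_2)=\lambda_q(b_1)=\lambda_p(a_4)=\lambda_q(b_3)$. Also $a_2,a_3$ have the same one-element pattern, as do $b_2,b_3$. Hence $(a_2,b_3)$ and $(a_3,b_2)$ have the same pattern, although $\eta$ distinguishes them.
\end{proof}

\subsection{Defining traces by parameters}

The next lemma is Shelah's definability of types \cite[Chapter II]{Sh90}. We include the short argument.

\begin{lemma}\label{lem:def}
There are a number $d\ge1$ and finitely many formulas $\psi(x;x_1,\dots,x_d)$ such that each trace on a nonempty set $X$ equals $\{x\in X:\psi(x;\bar x)\}$ for one of these formulas and some $\bar x\in X^d$.
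\end{lemma}

\begin{proof}
An element $x$ splits a set $S$ into two sides, $S^x=\{y\in S:\eta(x,y)\}$ and $S\setminus S^x$. Put $\rk\varnothing=-1$ and $\rk S\ge0$ for nonempty $S$. Put $\rk S\ge n+1$ if some $x$ splits $S$ into two sides of rank at least $n$. A bound on ladders gives a bound $d$ on all ranks \cite[Lemma 6.7.9]{Ho93}.

Given $y$, start with the whole universe as $S$. While some $x\in X$ splits $S$ so that the side containing $y$ has smaller rank, replace $S$ by that side. This stops after at most $d$ steps. Then, for each $x\in X$, the side containing $y$ has rank $\rk S$, so the other side has smaller rank. Thus $\eta(x,y)$ holds iff $\rk S^x=\rk S$. Since ranks are bounded, this is a first-order condition on $x$ and the chosen splitting elements. The formula depends only on the sequence of sides taken.
\end{proof}

\subsection{Counting traces}

We now use a colour to store an arbitrary set of traces in a relation on $X$. An equality scheme then describes most of that set with only $O(|X|)$ bits.

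\begin{lemma}\label{lem:count}
The number of traces on a nonempty set $X$ is $O(|X|)$.
\end{lemma}

\begin{proof}
Fix one of the formulas $\psi$ from Lemma~\ref{lem:def}. Let $Y$ be a set of elements with pairwise distinct traces, where the trace of $y$ is defined by $\psi$ with parameters $\bar x_y\in X^d$. It suffices to show that $|Y|=O(|X|)$. Using two new colours $X$ and $Z$, put
\[
\chi(\bar x):=\exists y\,\Bigl(Z(y)\land\forall x\,\bigl(X(x)\to(\eta(x,y)\leftrightarrow\psi(x;\bar x))\bigr)\Bigr).
\]
For $Z\subseteq Y$ and $y\in Y$, the formula $\chi(\bar x_y)$ holds iff $y\in Z$.

There is a constant $c$ such that each $Z\subseteq Y$ has a labelling of size $c$ and a table which computes $\chi$ from patterns. The number of possible tables is bounded by a constant $M$. Put $b:=10(cd)^2$, and map the numbers occurring as labels independently and uniformly into $\{1,\dots,b\}$. The tuple $\bar x_y$ carries at most $cd$ labels, so its pattern changes with probability at most $1/10$. Fix an outcome in which the pattern changes for at most $|Y|/10$ elements $y$.

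Let $Z'$ be the set of those $y\in Y$ whose new pattern the table accepts. It differs from $Z$ in at most $|Y|/10$ elements. It is determined by the table and by the tags and new labels on $X$, so there are at most $M(cb^c)^{|X|}$ possibilities for $Z'$. The binary entropy of $1/10$ is less than $1/2$, so each $Z'$ is this close to at most $2^{|Y|/2}$ sets $Z$. Therefore
\[
2^{|Y|}\le M\,(cb^c)^{|X|}\,2^{|Y|/2},
\]
which gives $|Y|=O(|X|)$.
\end{proof}

Lemmas \ref{lem:ladder} and \ref{lem:count}, applied to the $n$-fold copies of $\cC$, verify the hypotheses of Theorem~\ref{thm:dgp}. This proves Theorem~\ref{thm:sbe} and completes the proof of Theorem~\ref{thm:main}.

\section{Weakly persistent translations}

Section 3 used persistence and made no use of (T1). Here we assume only weak persistence, and we use (T1) for one sentence. The positive half of Theorem~\ref{thm:weak} is contained in Theorem~\ref{thm:upper}, so only the negative half remains.

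\subsection{The sentence}

Let $\cC$ be closed under subgraphs and have unbounded expansion. The \emph{$r$-subdivision} of a graph replaces each edge by a path with $r$ internal vertices. We combine two known results, as is also done in \cite{EHK22}.

First, the members of a class of unbounded expansion contain, as subgraphs, subdivisions of graphs of arbitrarily large average degree, with a fixed bound on the lengths of the paths \cite{Dv07,NO12}. Keeping only the paths of the most frequent length, we get $r$-subdivisions for one fixed $r\ge0$. Second, every graph of sufficiently large average degree has a subgraph of girth at least six and average degree at least $n$ \cite{KO04}.

So there are graphs $H_n$, of girth at least six and average degree at least $n$, whose $r$-subdivisions $G_n$ belong to $\cC$. For the class of all finite graphs we can take $r=0$. Every $G_n$ satisfies
\[
\varphi:=\text{``there is no cycle of length at most }4(r+1)\text{''}.
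\]
Suppose that $\{\varphi\}$ has a weakly persistent translation over $\cC$ into a functional language, and put $\Gamma':=\Gamma\land\bt(\varphi)$. By (T1), $\bF(\cN)\models\varphi$ for every $\Gamma'$-model $\cN$. By (T1) and (T2), each $G_n$ is isomorphic to $\bF(\cN_n)$ for some $\Gamma'$-model $\cN_n$.

\subsection{A path that neither end determines}

\begin{lemma}\label{lem:path}
There is a $\Gamma'$-model $\cN$ with codes $\bar a_0,\dots,\bar a_{r+1}$ for a path in $\bF(\cN)$ such that:
\begin{enumerate}[label=(\roman*)]
\item some automorphism of $\cN$ fixes $\bar a_0$ and moves the vertex coded by $\bar a_1$;
\item some automorphism of $\cN$ fixes $\bar a_{r+1}$ and moves the vertex coded by $\bar a_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a first-order formula $\gamma$ \emph{pins} a code $\bar b$ over $\bar a$ if $\gamma(\bar a,\bar b)$ holds and every solution of $\gamma(\bar a,\bar w)$ codes the same vertex as $\bar b$. For each $\gamma$, this is a first-order condition. Consider the requirements that $\bar a_0,\dots,\bar a_{r+1}$ code a path in a $\Gamma'$-model, and that no formula pins $\bar a_1$ over $\bar a_0$ or $\bar a_r$ over $\bar a_{r+1}$.

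These requirements are finitely satisfiable. Take $m$ formulas, and fix a code in $\cN_n$ for each vertex of $G_n$. Over the code of a vertex of $H_n$, each formula pins the code of at most one neighbour in $G_n$. So the formulas exclude at most $m|V(H_n)|$ of the subdivided edges. When $n>2m$, some edge remains.

By compactness, the requirements are met in some $\cN$, which we may take to be $\omega$-saturated and strongly $\omega$-homogeneous. Each formula in the type of $\bar a_1$ over $\bar a_0$ has a solution coding a different vertex. By saturation, so does the whole type, and homogeneity gives (i). The proof of (ii) is the same.
\end{proof}

\subsection{Closing a cycle}

Put $C:=\dcl(\bar a_0)$ and $C':=\dcl(\bar a_{r+1})$. Glue four copies of $\cN$, indexed by $K=\{0,1\}^2$, using
\[
(i,j)\approx_a(i',j')\iff(i=i'\text{ or }a\in C')\text{ and }(j=j'\text{ or }a\in C).
\]
Two distinct copies with the same $i$ share $C$, two with the same $j$ share $C'$, and the remaining pairs share $C\cap C'$. By the Gluing Lemma, $\cN^K$ is a $\Gamma'$-model.

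By weak persistence, each $\iota_{ij}$ takes our path to a path in $\bF(\cN^K)$. Its first vertex depends only on $i$, and its last vertex only on $j$. Traverse these paths in the order $00,10,11,01$, alternately forwards and backwards. This is a closed walk of length $4(r+1)$.

\begin{lemma}
This walk never immediately retraces an edge.
\end{lemma}

\begin{proof}
Only the four junctions need checking. By symmetry, it suffices to show that $\iota_{00}\bar a_1$ and $\iota_{01}\bar a_1$ code different vertices.

We first show this in $\cN^J$ for $J=\{00,01\}$. Let $\pi$ be the automorphism from Lemma~\ref{lem:path}(i). It fixes $C$ pointwise. So acting by $\pi$ on copy $00$ and by the identity on copy $01$ is an automorphism of $\cN^J$. If $\iota_{00}\bar a_1$ and $\iota_{01}\bar a_1$ coded the same vertex, this automorphism would show that $\iota_{00}\pi\bar a_1$ codes that vertex too. But $\bar a_1$ and $\pi\bar a_1$ code different vertices, and $\iota_{00}$ induces an injection.

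It remains to see that the embedding $\cN^J\to\cN^K$ is strong, since it then keeps the two vertices distinct. Take a tuple $\bar b$ in a relation or in the team of $\cN$, and suppose that all entries of $\iota_{1j}\bar b$ lie in the image of $\cN^J$. Then all entries of $\bar b$ are in $C'$. Hence $\iota_{1j}\bar b=\iota_{0j}\bar b$, and this tuple already belongs to the corresponding relation or team of $\cN^J$.
\end{proof}

A shortest segment of the walk between two visits to the same vertex is now a cycle of length at most $4(r+1)$. This contradicts $\bF(\cN^K)\models\varphi$ and proves Theorem~\ref{thm:weak}.\qed

\section{Discussion and further directions}

{\bf Comparing the three extensions.} In \cite{BSO26}, SAT reductions identify $\LE$, $\LC$ and $\LI$, while direct definability separates all three. The classes reached by persistent translations give an intermediate comparison. Identity and conditional dependence reach the same classes, and combining them reaches no more. Independence reaches every class. The separation comes from the Gluing Lemma, whose construction destroys the product teams that independence can enforce.

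\smallskip
{\bf What the translations use.} Our translation into $\LE$ needs only unary predicates and globally imposed dependences on at most one variable. By Theorem~\ref{thm:main}, no other resource of the functional languages enlarges the family of classes reached persistently. This includes dependence on several variables, nested conditions, and the stacks of \cite[Section~3]{BSO26}.

Absence of short cycles is not enough for a class to be reached. The graphs whose maximum degree is at most their girth form a nowhere dense class which is closed under subgraphs and has unbounded average degree \cite{NO12}. By Theorem~\ref{thm:weak}, some sentence has no weakly persistent translation over this class into a functional language.

\smallskip
{\bf Open questions.} We have determined the reach of weakly persistent translations only for classes closed under subgraphs. Does Theorem~\ref{thm:main} remain true with weak persistence in (a)? Also, our condition $\Gamma$ depends on a finite set of formulas, whereas the condition used for $\LI$ depends only on the source variables and vocabulary. Over which classes can one persistent translation into $\LE$ serve all formulas with a given number of variables?

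\end{document}
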